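# Characterizing the Intermediate States That Random Compositional Tasks Force on Their Smallest Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks trained on a compositional task sometimes represent its intermediate states, and sometimes only context-dependent versions of them. We ask which states a task forces on the models that solve it. We study any fixed acyclic wiring of independent random tables with a common fan-in $d$ over $n\to\infty$ tokens, with $(2d+1)$-wise uniform inputs. With high probability:

1. A model with near-minimal memory, a small dense part and a bounded number of memory reads can succeed only by dedicating cells to the task's latent lookup keys.
2. Every circuit of fan-in $d$ with the fewest gates and a near-minimal alphabet reproduces an explicit set of states, each together with an explicit *context*, up to short lists of candidates. A state is forced onto a single wire exactly when its context is trivial.
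3. If the wiring satisfies a non-redundancy condition and the alphabet has exactly $n$ tokens, every smallest circuit fitting $N\gg n^d\log n$ examples has the true wiring and is correct on almost all inputs. This holds even when pattern matching covers no unseen input.

The results concern lookup-based models. They do not address dense Transformers or efficient training.

## 1 Introduction

Chang et al. (2026) formalize pattern matching as the substitution of input fragments that were observed to behave identically. They call the inputs reachable in this way the *coverage* of the dataset. Their experiments use compositions of random tables, and two findings concern internal representations.

On the 2-Hop task $f_2(f_1(x_1,x_2),x_3)$, Transformers cluster inputs by the hidden state $b=f_1(x_1,x_2)$. On the Non-tree task $f_2(f_1(x_1,x_2),x_2,x_3)$, they cluster by the pair $(b,x_2)$ instead. The authors attribute this to *path ambiguity*, meaning that a variable reaches the output along several paths. They also ask which mechanisms can generalize beyond coverage.

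These findings raise a question that experiments cannot settle: **when does input–output behavior determine the internal mechanism?** An answer must account for all competing implementations, including those with different wiring and with tables chosen after seeing the task. We give one for lookup-based models, on every fixed acyclic wiring of independent random tables with a common fan-in. All statements hold with high probability as the token set grows, for the input distributions of Sec. 4.

- **Compact sparse models must organize their memory by latent keys (Theorem 5.1).** This holds for any architecture with near-minimal memory, a small dense part and boundedly many adaptive reads.
- **A graph criterion decides which states the smallest circuits must contain (Theorem 6.1).** For near-minimal alphabets, what is forced is a state together with its context, up to short lists. Multiple paths alone are no obstacle. On an equal-fan-in version of Non-tree, the forced object is exactly $(b,x_2)$.
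- **Minimality gives generalization beyond coverage (Theorem 7.1, Corollary 7.2).** For *simple* wirings, which include all trees, the smallest consistent circuit over the original alphabet recovers the mechanism. It is then correct on almost all inputs, even if the training distribution is supported on a vanishing fraction of them.

## 2 Related Work

**Identifiability of mechanisms.** Méloux et al. (2025) find many incompatible explanations of small networks computing Boolean functions. Positive results recover generic real-valued networks from their input–output maps, using a fixed activation function (Fefferman, 1994; Rolnick & Kording, 2020). In the discrete setting, Ashenhurst (1959) treats decompositions over disjoint sets of variables, and Carmosino et al. (2025) study the optimal Boolean circuits for XOR. Our gates are arbitrary tables, variables may be reused, and the competing circuit need only be approximately correct. We know of no earlier uniqueness theorem in this setting.

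**Compositional generalization.** Wiedemer et al. (2023) give guarantees when the composition function is known. Schug et al. (2024) identify modules in hypernetwork teachers, and Kong et al. (2026) study identification and recombination in a latent-variable model. Chang et al. (2026) prove that full $k$-coverage of 2-Hop has data exponent $2.5-0.5/k$, with tightness for $k\ge2$. Our learner knows neither the wiring nor the tables, and succeeds outside the coverage.

**Proof techniques.** We use the compression arguments behind lower bounds for locally decodable codes and data structures (Katz & Trevisan, 2000; Panigrahy et al., 2010). Closest is the kernel-and-petal method of Fischer et al. (2015) and Gur & Lachish (2020). We use it in the spread form of Alweiss et al. (2021), as Goldberg et al. (2025) do for relaxed codes.

Our second ingredient is that mutual information need not be extractable as a shared variable (Gács & Körner, 1973; Witsenhausen, 1975; Chernov et al., 2002). We prove a version of this for random circuits. The link between cuts and the range of composed functions appears in Riis & Gadouleau (2011).

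## 3 Formalizing States and Their Contexts

We start with two ways in which a state can fail to be forced. First, in $f_2(f_1(x_1,x_2),x_2)$ the two tables merge into one, so the inner state is unnecessary. Second, suppose that the gate producing $b$ and all gates reading $b$ also read $x_2$. They can then communicate $b+x_2 \bmod n$ in place of $b$. Our definitions generalize these two cases.

Fix $d\ge2$. A **structure** $G$ is an ordered list of *wires*, consisting of $\ell$ inputs followed by $m\ge1$ gates. Each gate has $d$ distinct earlier wires as parents. Every wire has a directed path to the last gate $o$.

Each gate $v$ receives an independent, uniformly random table $f_v:[n]^d\to[n]$. We write $z_Z(x)$ for the values of the wires in $Z$ on input $x\in[n]^\ell$. The **task** is $f=z_o$.

**Definition 3.1 (Modules).** Process the gates in order. If all parents of $v$ lie in an existing module, add $v$ to it as a *gate of* that module. Otherwise open a new module, whose *sources* are the parents of $v$ and whose first gate is $v$.

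A module $L$ is the set of its sources $S_L$ and its gates. Its **key** is $e_L(x)=z_{S_L}(x)\in[n]^d$. Two modules share at most $d-1$ wires (Lemma B.1), so the procedure is unambiguous. We call $G$ **simple** if every module has exactly one gate.

**Definition 3.2 (Exported gates and contexts).** A gate is **exported** if it is $o$ or a source of some module. Let $r_L\ge1$ be the number of exported gates of $L$, and let $m^\star=\sum_Lr_L$. The **context** of a gate $u$ is
$$\operatorname{ctx}(u)=\bigcap_{L\ni u}L .$$

Computing each exported gate directly from the key of its module gives an exact circuit with $m^\star$ gates. We call it the **reduced circuit**.

## 4 Model Setup

**Inputs.** The input distribution $\mu$ is chosen independently of the tables. We assume that any $\min(\ell,2d+1)$ coordinates are jointly uniform. The uniform distribution qualifies, and so do some distributions with much smaller support. Measure and accuracy refer to $\mu$ unless stated otherwise.

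**Sparse architectures.** A sparse architecture is a deterministic program, chosen independently of the tables, with two kinds of parameters:

- a dense part of at most $n^{d-5\varepsilon}$ bits, which it reads freely;
- $K$ cells of $B$ bits each, with $KB\le n^{d+\varepsilon}$, of which it adaptively reads at most $q$ per input.

Its computation is unrestricted, and its parameters may depend arbitrarily on the tables. For comparison, the tables contain $mn^d\log n$ bits.

**Students.** A student is a circuit on the same inputs, with any wiring, fan-in at most $d$ and arbitrary tables. Its last gate is its output. We write $y_W$ for the values of its wires in $W$.

**Conventions.** The structure $G$ and the number $q$ are fixed, and $\varepsilon>0$ is a sufficiently small constant. Constants in $O(\varepsilon)$ depend only on $G$ and $q$. We use $\log$ for the binary logarithm. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

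For functions $U,V$ of the input, **$U$ determines $V$ on $E$** if each value of $U$ occurs on the set $E$ with at most $n^{O(\varepsilon)}$ values of $V$. Thus $U$ leaves only $O(\varepsilon\log n)$ bits of $V$ unresolved.

## 5 Compact Sparse Models Dedicate Memory to Latent Keys

**Theorem 5.1 (Dedicated memory).** Fix a sparse architecture. W.h.p., for every setting of its parameters and every module $L$, one can *dedicate* cells to the keys of $L$ so that:

1. Each key has at most $n^{O(\varepsilon)}$ dedicated cells.
2. Each such cell is dedicated to at most $Bn^{O(\varepsilon)}$ keys, and is read with total probability at most $Bn^{-d+O(\varepsilon)}$.
3. Outside a set of measure $O(n^{-\varepsilon})$, on every correctly answered input $x$ the model reads at least $(r_L-O(\varepsilon))(\log n)/B$ cells dedicated to $e_L(x)$. In particular, it reads at least one.

In 2-Hop, the second key is $(b,x_3)$. About $n$ prefixes share each value of $b$. For a given $x_3$, a successful model must route almost all of them through a common short list of rarely used cells. Functional equivalence therefore shows up in its memory accesses, however it was trained.

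## 6 Contexts Characterize the Path Ambiguity Problem

**Theorem 6.1 (Forced states).** W.h.p., (a) and (b) hold for every student with alphabet size at most $n^{1+\varepsilon}$, and (c) holds.

**(a)** If the student has fewer than $m^\star$ gates, its accuracy is $O(n^{-\varepsilon})$.

**(b)** If it has $m^\star$ gates, its correctly answered inputs split into a set of measure $O(n^{-\varepsilon})$ and $O(1)$ further parts. For each part $E$ there is a bijection $\omega$ from the exported gates to the student's gates, extended by the identity on inputs, such that:

- for each module $L$, some student gate has parent set exactly $\omega(S_L)$;
- for each exported $u\ne o$, the tuples $z_{\operatorname{ctx}(u)}$ and $y_{\omega(\operatorname{ctx}(u))}$ determine each other on $E$.

**(c)** If $u\ne o$ is a gate with $\operatorname{ctx}(u)\ne\{u\}$, there is an exact student with $m^\star$ gates and alphabet $[n]$ in which no wire has more than $\varepsilon\log n$ bits of mutual information with $z_u$.

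In this sense, **a hidden state is forced onto a single wire of every smallest circuit if and only if $\operatorname{ctx}(u)=\{u\}$.** For $d=2$, this holds exactly for the exported hidden states.

| Task | Definition | What is forced |
|---|---|---|
| 2-Hop, 3-Hop, Parallel 2-Hop | binary trees | every state |
| Diamond | $f_3(f_1(x_1,x_2),f_2(x_2,x_3))$ | both states |
| Binary Non-tree | $f_3(c,x_3)$, with $c=f_2(b,x_2)$ and $b=f_1(x_1,x_2)$ | $c$, but not $b$ |
| Padded Non-tree | $f_2(b,x_2,x_3)$, with $b=f_1(x_0,x_1,x_2)$ | $(b,x_2)$, but not $b$ |

In Diamond, $x_2$ reaches the output along two paths and both states are still forced. Padded Non-tree replaces $x_1$ in the original task by two tokens, which equalizes the fan-ins. Its forced object is the pair by which Chang et al. observed their models to cluster.

The gate budget matters. Two spare gates suffice to hide $b$ from every wire in 2-Hop: compute $b+x_2$, then $x_3-x_2$, then their sum $b+x_3$, and look up the answer from $(b+x_3,x_3)$.

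## 7 Minimality Gives Generalization Beyond Coverage

For simple structures and an alphabet of exactly $n$ tokens, the short lists become bijections.

**Theorem 7.1 (Recovery of the mechanism).** Let $G$ be simple and let $\delta_n\to0$. W.h.p., every student with at most $m$ gates, alphabet $[n]$ and $\mu$-error at most $\delta_n$ satisfies the following, with $o(1)$ uniform over such students.

**(a)** Its wiring is isomorphic to $G$ by a map $\omega$ that fixes the inputs and preserves parent sets.

**(b)** For each gate $u\ne o$ there is a permutation $\pi_u$ of $[n]^{\operatorname{ctx}(u)}$ such that $y_{\omega(\operatorname{ctx}(u))}=\pi_u(z_{\operatorname{ctx}(u)})$ on a $1-o(1)$ fraction of $[n]^\ell$.

**(c)** It agrees with $f$ on a $1-o(1)$ fraction of $[n]^\ell$.

For $d=2$, the student is thus the true circuit with the tokens on each hidden wire renamed, up to a vanishing error. The hypothesis concerns $\mu$, while (b) and (c) concern all inputs.

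**Corollary 7.2 (Learning with trivial coverage).** Let $G$ be simple. Let $D$ consist of $N$ independent labeled samples from $\mu$, with $N/(n^d\log n)\to\infty$. W.h.p., every student over $[n]$ that fits $D$ with the fewest gates satisfies (a)–(c).

If moreover $\ell\ge4d+1$ and $n\ge\ell$ is a prime power, there is an admissible $\mu$ with support size $n^{2d+1}$ for which $\mathrm{Cover}_k(D)=D$ for every $k\ge1$ and every sample $D$.

## 8 Discussion

### 8.1 Practical Implications

**Probes should target a state together with its context.** By Theorem 6.1(c), failure to find a state on its own is compatible with a perfectly accurate model of minimum size. Part (b) says what to look for instead.

**Memory addresses carry information about latent structure.** Theorem 5.1 applies to finite-precision expert and memory layers (Shazeer et al., 2017; Lample et al., 2019) whenever they meet the budgets of Sec. 4. In that regime, routing must depend on the latent keys.

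### 8.2 Minimality as a Generalization Mechanism

Chang et al. distinguish generalization by functional equivalence, by algebraic properties of the primitives, and by shared operators. The setting of Corollary 7.2 offers none of these: coverage is trivial, the tables are random, and no table is reused. Minimality of the computation is therefore a further mechanism.

Here too the gate budget matters. The distribution in the corollary is supported on a linear code. With $O(\ell)$ extra gates, a student can add a parity check of that code to its output. It is then always correct under $\mu$ and wrong on almost all other inputs.

## 9 Conclusion

For random compositional tasks with a common fan-in, we determined the minimum number of lookup gates and the states that circuits of that size must contain. Contexts account for exactly the states that such circuits can hide from every wire. For simple structures, the same rigidity turns accuracy on a thin training distribution into accuracy almost everywhere.

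## Appendix A: Limitations

The results are asymptotic in $n$ for a fixed structure. We do not analyze gradient descent or dense networks, and we give no efficient way to find a smallest circuit.

Mixed fan-in is not covered. This excludes the original Non-tree task, which a single gate of fan-in three computes with no hidden state. We have not proved Theorem 7.1 for structures that are not simple.

## Appendix B: Proofs

App. B.1 collects properties of structures and random tables. App. B.2 proves the main theorems from four lemmas. App. B.3 proves the lemmas.

### B.1 Preliminaries: Definitions and Facts

The **closure** $\operatorname{cl}(C)$ of a set of wires is obtained by repeatedly adding gates whose parents are all present. The **rank** $\operatorname{rk}Z$ is the least $|C|$ with $Z\subseteq\operatorname{cl}(C)$. A set $C$ is **tight** if $C\subseteq\operatorname{cl}(C')$ and $|C'|\le|C|$ imply $C'=C$.

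A **flat** is a module or a set of fewer than $d$ wires. Its **basis** is its set of sources in the first case and the set itself in the second. We identify the value of a flat with the value of its basis.

**Lemma B.1 (Structure).**

(a) Two modules share at most $d-1$ wires, so intersections of flats are flats. A gate whose parents all lie in $L$ is a gate of $L$. The sources of $L$ precede its gates.

(b) Any $j\le d$ wires have rank $j$. The basis of a flat $F$ is tight and has closure $F$. Hence a set containing this basis and a wire outside $F$ has rank greater than $\operatorname{rk}F$.

(c) Every $Z$ lies in the closure of a tight set of size $\operatorname{rk}Z$.

(d) Each exported gate $u\ne o$ of $L$ has a path to $o$ whose other wires lie outside $L$. Hence the module of $o$ exports only $o$.

For a module $L$ and $\tau\in[n]^{r_L}$, let $\phi_x(\tau)$ be the output on $x$ when the exported gates of $L$ are forced to take the values $\tau$. Neither $\phi_x$ nor $e_L(x)$ depends on the tables of the gates of $L$. If $\tau_e$ denotes the true exported tuple at key $e$, then $f(x)=\phi_x(\tau_{e_L(x)})$.

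**Lemma B.2 (Typical tables).** Put $s=(m+1)d$. W.h.p. the following hold, both for $\mu$ and for the uniform distribution.

- **(T1)** For all $Z$ with $|Z|\le2d$ and all $a$, we have $\mu(z_Z=a)\le n^{-\operatorname{rk}Z+\varepsilon}$.
- **(T2)** For all tight $C$ with $|C|\le2d$, the law of $z_C$ is within $o(1)$ of uniform in total variation.
- **(T3)** For all $L$, $e$ and $\tau\ne\tau'$, we have $\mu\big(e_L=e,\ \phi_x(\tau)=\phi_x(\tau')\big)\le n^{-d-1+\varepsilon}$.
- **(T4)** Let $F\ne F'$ be flats of ranks $\rho,\rho'$. Let $X_i$ be disjoint sets of inputs of positive measure, on which $z_F$ takes $a_in^{\rho}$ values and $z_{F'}$ takes $b_in^{\rho'}$ values. Then
$$\sum_i\left(\frac{\mu(X_i)}{\sqrt{a_ib_i}}\right)^{2s}\le(1+o(1))\,n^{|F\cap F'|}.$$

We call such tables **typical**.

### B.2 Proofs of the Main Theorems

#### Proof of Theorem 5.1

Set
$$t=\lceil n^{d-5\varepsilon}\rceil,\qquad p=n^{-7\varepsilon},\qquad\lambda=n^{15q\varepsilon}.$$
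Call a cell *popular* if it is read with probability greater than $qB/t$. There are at most $t/B$ popular cells.

Fix a module $L$ and a key $e$. Let $X_0$ be the set of correctly answered inputs with that key. While $\mu(X_0)\ge n^{-d-\varepsilon}$, choose an inclusion-maximal set $Y$ of unpopular cells such that
$$X=\{x\in X_0:\text{every cell of }Y\text{ is read on }x\}$$
has measure at least $\lambda^{-|Y|}\mu(X_0)$. The empty set satisfies this inequality, so a choice exists. Call $X$ a **piece** with **kernel** $Y$, and remove it from $X_0$.

Every piece has $|Y|\le q$ and $\mu(X)\ge n^{-d-\varepsilon}\lambda^{-q}$. By maximality,
$$\text{each unpopular cell outside }Y\text{ is read on at most a }1/\lambda\text{ fraction of }X.\tag{1}$$
The correctly answered inputs lying in no piece of $L$ have measure at most $n^{-\varepsilon}$.

The next lemma says that the information in a module must be stored in the kernels. Part (b) is needed for Theorem 7.1. In a simple structure, we identify a module and one of its keys with the corresponding table entry.

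**Lemma B.3 (Capacity).** There is $\gamma=O(\varepsilon)$ such that w.h.p., for every parameter setting:

(a) For each $L$, fewer than $n^{d-2\varepsilon}$ keys have a piece with $B|Y|\le(r_L-\gamma)\log n$.

(b) Suppose $G$ is simple and $B=\lceil\log n\rceil$. There are no $\lceil n^{d-2\varepsilon}\rceil$ disjoint pairs of table entries such that the two entries in each pair have pieces with the same one-cell kernel.

Dedicate to $e$ all cells in the kernels of its pieces. By (T1), $e$ has at most $n^{2\varepsilon}\lambda^q$ pieces, which gives claim 1.

A dedicated cell is read with probability at most $qB/t$. Each key to which it is dedicated contributes at least $n^{-d-\varepsilon}\lambda^{-q}$ to this probability. This gives claim 2.

By (T1), the exceptional keys of Lemma B.3(a) have total measure at most $n^{-\varepsilon}$. On every other piece the kernel alone meets the bound in claim 3. ∎

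#### Proof of Theorem 6.1

**Lemma B.4 (Common information).** Let the tables be typical and let $F,F'$ be flats.

(a) If each of $z_F$ and $z_{F'}$ determines $V$ on $E$, then $z_{F\cap F'}$ determines $V$ on $E$ after removal of a set of measure at most $n^{-\varepsilon}$.

(b) If $g(z_F)=g'(z_{F'})$ with probability $1-o(1)$, then some function of $z_{F\cap F'}$ equals $g(z_F)$ with probability $1-o(1)$.

**Step 1: each student gate serves one module.** A student wiring with at most $m^\star$ gates is a sparse architecture whose cells are its table entries. It has $B=O(\log n)$, and it meets the memory budget with $(d+1)\varepsilon$ in place of $\varepsilon$. There are $O(1)$ wirings, so Theorem 5.1 holds for all of them at once.

For $L\ne L'$, at most $n^{d+O(\varepsilon)}$ pairs of keys share a dedicated cell. Lemma B.1 gives $\operatorname{rk}(S_L\cup S_{L'})\ge d+1$. By (T1), these pairs have total measure at most $n^{-1+O(\varepsilon)}$.

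So, outside measure $O(n^{-\varepsilon})$, a correctly answered input has pairwise disjoint kernels, one for each module $L$, of sizes at least $r_L$. The student reads one cell per gate, which proves (a).

With $m^\star$ gates, the kernels assign each student gate $w$ a *home* module $h(w)$, and exactly $r_L$ gates have home $L$. Split the inputs into $O(1)$ parts according to $h$. On a part $E$, the values of the parents of $w$ and the key of $h(w)$ determine each other. In particular, $z_{h(w)}$ determines $y_w$. For an input wire, put $h(w)=\{w\}$.

Below we remove boundedly many sets of measure at most $n^{-\varepsilon}$ from $E$. After discarding parts of measure $O(n^{-\varepsilon})$, we may assume that $\mu(E)\ge n^{-\varepsilon}$ throughout. By (T1), each key then takes at least $n^{d-2\varepsilon}$ values on $E$. Consequently,
$$\text{fewer than }d\text{ wires, of the task or the student, cannot determine a key on }E.\tag{2}$$

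**Step 2: the student respects the order of the modules.** Let $w_L$ be the first student gate with home $L$, and let $W_L$ be its parent set. By (2), $|W_L|=d$. List the modules in the order of the gates $w_L$.

Call a family of modules *down-closed* if each of their sources is an input or a gate of a module in the family. We show by induction that every initial segment of the list is down-closed, and that
$$h(w)\cap L\subseteq S_L\qquad\text{for all }w\in W_L.\tag{3}$$

Suppose the modules listed before $L$ form a down-closed family, and let $w\in W_L$. Every wire in $h(w)$ is an input or a gate of one of those modules. None is a gate of $L$, which gives (3).

Both $z_L$ and $z_{h(w)}$ determine $y_w$. By Lemma B.4(a), so does $z_{h(w)\cap L}$. The sets $h(w)\cap L$ for $w\in W_L$ therefore jointly determine $e_L$, and by (2) they cover $S_L$. Adding $L$ thus keeps the family down-closed.

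The wires of a down-closed family include all their ancestors. Hence the module of $o$ is listed last.

**Step 3: matching wires.** For $w\in\mathcal W:=\bigcup_LW_L$, define
$$\sigma(w)=h(w)\cap\bigcap_{L:\,w\in W_L}L .$$
By repeated use of Lemma B.4(a), $z_{\sigma(w)}$ determines $y_w$. By (3), $\sigma(w)\subseteq S_L$ whenever $w\in W_L$.

For $A\subseteq W_L$, the wires in $\bigcup_{w\in A}\sigma(w)$ and $W_L\setminus A$ together determine $e_L$. So (2) gives $|\bigcup_{w\in A}\sigma(w)|\ge|A|$. By Hall's marriage theorem, there is a bijection $\beta_L:W_L\to S_L$ with $\beta_L(w)\in\sigma(w)$.

Let $W_{<L}$ and $S_{<L}$ be the unions of the sets $W_{L'}$ and $S_{L'}$ over modules listed before $L$. The map $\beta_L$ sends $W_L\cap W_{<L}$ into $S_L\cap S_{<L}$. Therefore
$$|W_L\setminus W_{<L}|\ge|S_L\setminus S_{<L}|.\tag{4}$$

The right sides sum to $\ell+m^\star-1$, because the sources are the inputs and the exported gates other than $o$. The left sides sum to $|\mathcal W|\le\ell+m^\star-1$, because the student's last gate is not a parent. So equality holds in (4) for every $L$.

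It follows that $\beta_L$ maps $W_L\setminus W_{<L}$ onto $S_L\setminus S_{<L}$. These restrictions combine into a bijection $\beta:\mathcal W\to\bigcup_LS_L$ with $\beta(w)\in\sigma(w)$. In particular, $\beta$ fixes the inputs and $\beta(W_L)=S_L$.

Only the student's last gate lies outside $\mathcal W$. By Step 2, the gate $w_L$ for the module of $o$ lies outside $\mathcal W$, so it is that last gate.

**Step 4: identifying contexts.** Consider the other modules $M$ in the order in which Definition 3.1 opens them. The map $\beta$ sends the $r_M$ gates with home $M$ to sources or exported gates of $M$. By induction, the sources of $M$ are already images of inputs or of gates with earlier homes. So these $r_M$ gates map onto the exported gates of $M$.

Put $\omega=\beta^{-1}$, and let $\omega(o)$ be the last gate. Then $\omega(S_L)=W_L$. For exported $u\ne o$, the home of $\omega(u)$ is the module of which $u$ is a gate. Also, $\omega(u)\in W_L$ exactly when $u\in S_L$. Hence $\sigma(\omega(u))=\operatorname{ctx}(u)$.

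Write $T=\operatorname{ctx}(u)$ and choose $L$ with $u\in S_L$, so that $T\subseteq S_L$. Each gate $v\in T$ has $\operatorname{ctx}(v)\subseteq T$. Therefore $z_T$ determines $y_{\omega(T)}$, and at most $n^{|T|+O(\varepsilon)}$ pairs $(z_T,y_{\omega(T)})$ occur on $E$.

For the converse, $y_{\omega(T)}$ and $d-|T|$ further student wires determine $e_L$. By (T1), each value of $y_{\omega(T)}$ has measure at most $n^{-|T|+O(\varepsilon)}$ within $E$. The values occurring with more than $n^\kappa$ values of $z_T$ thus have total measure at most $n^{O(\varepsilon)-\kappa}$. For a suitable $\kappa=O(\varepsilon)$ this is at most $n^{-\varepsilon}$. Removing these inputs proves (b).

**Step 5: hiding the remaining states.** If $u$ is not exported, take the reduced circuit. Otherwise choose $v\in\operatorname{ctx}(u)\setminus\{u\}$, and let $M$ be the module of which $u$ is a gate. Then $z_v$ is a function of $e_M$.

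Suppose $u\in S_L$. Then $v\in L$, and we claim that $v\in S_L$. If $v$ were a gate of $L$, it would come after $u$. It would also be a source of $M$ and so come before $u$, a contradiction.

Thus every gate of the reduced circuit that reads $u$ also reads $v$. Replace the value on $u$ by $z_u+z_v\bmod n$, and let its readers subtract $z_v$.

In either case, each student wire paired with $z_u$ is an invertible function of two distinct wires of $G$. By (T1), this pair has entropy at least $(2-\varepsilon)\log n$. Each member has entropy at most $\log n$, which proves (c). ∎

#### Proof of Theorem 7.1

Fix a small $\varepsilon$. Use the pieces from the preceding proof, with $B=\lceil\log n\rceil$. Here $m^\star=m$, so the student has exactly $m$ gates. With $\mu$-probability $1-o(1)$, the input has $m$ one-cell kernels, and these are the $m$ cells that the student reads.

**Step 1: entries correspond to cells.** Link a task entry to a cell if one of its pieces has that cell as its whole kernel. Choose a maximal family of disjoint pairs of entries, each pair linked to a common cell, and delete these entries. By Lemma B.3(b), only $o(n^d)$ entries are deleted. Each cell is now linked to at most one entry.

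By (T2), all but $o(n^d)$ of the $mn^d$ entries remain and have a link. There are at most $mn^d$ cells. Hence all but $o(n^d)$ entries $(v,e)$ remain and are linked to exactly one cell, which we call $c_v(e)$. This partial map is injective.

Write $e_v$ for the key of the module of gate $v$. By (T2), the following event has $\mu$-probability $1-o(1)$:
$$\text{the student reads exactly the }m\text{ cells }c_v(e_v(x))\text{ and outputs }f(x).\tag{5}$$

**Step 2: transfer to all inputs.** A cell specifies a student gate, an address and a stored value. Event (5) is the conjunction of the following conditions on the cells $c_v(e_v(x))$:

- each is defined, and any two belong to different student gates;
- an address coordinate fed by input $i$ equals $x_i$;
- if the gate of one cell feeds the gate of another, the value of the first equals the matching address coordinate of the second;
- a cell belonging to the last student gate stores $f(x)$.

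There are $O(1)$ conditions, and each depends on at most $2d$ wires of $G$. By Lemma B.1(c) and (T2), the joint law of any $2d$ wires changes by $o(1)$ when $\mu$ is replaced by the uniform distribution. So (5) has probability $1-o(1)$ under the uniform distribution too. This proves (c).

**Step 3: wiring and states.** Each module has one gate, so the map $\omega$ constructed for any part in Theorem 6.1(b) is an isomorphism of wirings. This proves (a).

No two gates of $G$ have the same parent set. By induction over the gates, an isomorphism fixing the inputs is unique. Thus $\omega$ is the same on all parts, and $c_v(e)$ belongs to gate $\omega(v)$ for all but $o(n^d)$ keys $e$.

Now work under the uniform distribution. Let $v\ne o$ be a gate. By (5), for each module $L\ni v$, the value $y_{\omega(v)}$ equals a function of $z_L$ with probability $1-o(1)$. Repeated use of Lemma B.4(b) replaces $L$ by $\operatorname{ctx}(v)$. So for $T=\operatorname{ctx}(u)$ there is a map $\chi:[n]^T\to[n]^T$ with $y_{\omega(T)}=\chi(z_T)$ with probability $1-o(1)$.

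Let $v'$ be a gate that reads $u$. Since $c_{v'}$ is injective, (T2) shows that the address of $\omega(v')$ is nearly uniform. So is its subtuple $y_{\omega(T)}$. The image of $\chi$ therefore has size $(1-o(1))n^{|T|}$, and $\chi$ agrees with a permutation at all but $o(n^{|T|})$ points. As $z_T$ is nearly uniform, (b) follows. ∎

#### Proof of Corollary 7.2

We use the Occam argument of Blumer et al. (1987). A smallest consistent student has at most $m$ gates, and there are $O(n^{mn^d})$ such students. Put $\delta_n=2mn^d(\ln n)/N\to0$. The probability that one with error above $\delta_n$ fits $D$ is $O(n^{mn^d}\exp(-\delta_nN))=o(1)$. Theorem 7.1 now applies.

For the second claim, identify $[n]$ with a field. Let $\mu$ be uniform on the evaluations, at $\ell$ distinct points, of polynomials of degree at most $2d$. Any $2d+1$ coordinates are jointly uniform and determine the codeword.

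In the definition of coverage, replacing a fragment $a$ by $a'\ne a$ on an index set $I$ requires witnesses $\tilde x,\tilde x'\in D$. They carry $a$ and $a'$ on $I$ and agree outside $I$. Distinct codewords agree in at most $2d$ places, so $|I|\ge\ell-2d\ge2d+1$.

The only codeword carrying $a$ on $I$ is then $\tilde x$, and the substitution sends it to $\tilde x'\in D$. No substitution leaves $D$. ∎

### B.3 Postponed Proofs of the Lemmas

#### Proof of Lemma B.1

(a) When a module is opened, its $d$ sources do not all lie in any existing module. Adding a new gate to one module creates no new intersection. This gives the first claim. The second follows because the $d$ parents of a gate lie in its own module. The third is immediate from the construction.

(b) If $|C|<d$, then $\operatorname{cl}(C)=C$. This settles the first claim and the case of small flats. For a module, (a) gives $\operatorname{cl}(S_L)=L$.

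Suppose $S_L\subseteq\operatorname{cl}(C)$ with $|C|\le d$. If $\operatorname{cl}(C)=C$, then $C=S_L$. Otherwise the first gate added to $C$ has parent set exactly $C$; let $L'$ be its module. By (a), $\operatorname{cl}(C)\subseteq L'$, and everything added to $C$ is a gate of $L'$. Then $S_L\subseteq L'$, so $L'=L$. Sources of $L$ are not gates of $L$, so again $C=S_L$.

(c) Among sets $C$ of size $\operatorname{rk}Z$ whose closure contains $Z$, choose one with maximal closure $X$. If $C\subseteq\operatorname{cl}(C')$ and $|C'|\le|C|$, then $\operatorname{cl}(C')=X$ by maximality.

Let $C_0$ consist of the wires of $X$ that are inputs or have a parent outside $X$. It has closure $X$, and every set with closure $X$ contains it. Since $|C_0|\ge\operatorname{rk}Z$, we get $C=C_0=C'$.

(d) The gate $u$ is a source of another module, so it has a child that is not a gate of $L$. Continue from this child to $o$. These wires come after $u$, so none is a source of $L$. A gate of $L$ has all its parents in $L$, so by induction none is a gate of $L$. ∎

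#### Proof of Lemma B.2

The uniform distribution is admissible, so it suffices to treat $\mu$.

**Exposure.** Evaluate the task on a bounded number of independent inputs, one *run* at a time. Reveal each table entry when it is first read. Before a run, fix a bounded set $\Xi$ containing all tokens seen so far and any tokens we wish to prescribe.

Call a wire *old* if its value lies in $\Xi$. Call an old wire an *accident* if it is an input or a gate reading an unrevealed entry. Any other old wire reads a revealed entry, so its parents are old. Hence the old wires lie in the closure of the accidents.

Fix a set $C$ with $|C|\le2d+1$ and a tuple $a$. Unrevealed entries are uniform, and so are the inputs in $C$. Conditionally on the earlier runs,
$$\Pr(z_C=a\text{ and all gates in }C\text{ read unrevealed entries})\le n^{-|C|}.\tag{6}$$
So, for $j\le2d+1$, there are at least $j$ accidents with probability $O(n^{-j})$. This gives
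$$\Pr(\text{all wires of }Z\text{ are old})=O\big(n^{-\min(\operatorname{rk}Z,\,2d+1)}\big).\tag{7}$$
If $C$ is tight and old, then either the accidents are exactly $C$ or there are more than $|C|$ of them. For tight $C$ with $|C|\le2d$, it follows that
$$\Pr(z_C=a)\le(1+O(1/n))\,n^{-|C|}.\tag{8}$$

**(T1).** Applying (7) to $j$ runs gives $\mathbb E\,\mu(z_Z=a)^j=O_j(n^{-j\operatorname{rk}Z})$. Take a large constant $j$. Markov's inequality and a union bound over the polynomially many pairs $(Z,a)$ give the claim.

**(T2).** Applying (8) to the second of two runs shows that the expected $\chi^2$-divergence of $z_C$ from uniform is $O(1/n)$.

**(T3).** If $L$ is the module of $o$, then $\phi_x(\tau)=\tau$ and there is nothing to prove. Otherwise let each run compute both $\phi_x(\tau)$ and $\phi_x(\tau')$, gate by gate. Include the tokens of $e,\tau,\tau'$ in $\Xi$.

On the event $e_L=e$, regard all gates of $L$ as old. They lie in $\operatorname{cl}(S_L)$, so (7) still applies to the first evaluation on that event.

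Suppose $e_L=e$ and the two outputs agree. Follow the path of Lemma B.1(d) from a gate at which $\tau$ and $\tau'$ differ. The path contains a gate $v\notin L$ whose two addresses differ but whose two values agree. There are two cases.

- At least one of the two entries is unrevealed. The event $e_L=e$ is decided before $v$ and has probability $O(n^{-d})$. Agreement at $v$ then has conditional probability $1/n$.
- Both entries were revealed in earlier runs. Then $S_L$ and the parents of $v$ are old in the first evaluation. By Lemma B.1, they have rank at least $d+1$.

Summing over $v$, the event has conditional probability $O(n^{-d-1})$ in each run. The moment argument for (T1) completes the proof.

**(T4).** Put $T=F\cap F'$. Arrange $2s$ independent inputs in a cycle. Let $\Gamma$ be the probability, given the tables, that consecutive inputs agree alternately on $z_F$ and on $z_{F'}$. We first show that
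$$\mathbb E\,\Gamma\le(1+O(1/n))\,\Gamma_0,\qquad\text{where }\Gamma_0=n^{|T|-s(\rho+\rho')}.\tag{9}$$

Call a gate *foreign* unless its own module is $F$ or $F'$. A run *clashes* with another if they read the same entry of some foreign gate. Let $J$ consist of the inputs and foreign gates in $F\cup F'$. Then
$$|J|=|F\cup F'|-(|F|-\rho)-(|F'|-\rho')=\rho+\rho'-|T|.$$

Expose the runs in cyclic order from any starting point. We have three conditional bounds, and the first two hold symmetrically for $F'$.

- A run agrees with its predecessor on $F$ with probability at most $(1+O(1/n))n^{-\rho}$, by (8).
- It does so and also clashes with an earlier run with probability $O(n^{-\rho-1})$. Indeed, a foreign gate has a parent outside $F$, so Lemma B.1(b) and (7) apply.
- The last run agrees with both neighbors and has no clash with probability at most $n^{-|J|}$, by (6).

If no run clashes, the $2s-2$ middle runs and the last run contribute at most $(1+O(1/n))\Gamma_0$.

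If some but not all runs clash, choose the starting point so that the last run does not clash. Some middle run then clashes with an earlier one. Summing over the $O(1)$ choices gives $O(\Gamma_0/n)$.

If all runs clash, let $j$ be the number that clash with an earlier run. Each other run is the first reader of a shared foreign entry. Map it to the second reader of that entry. A run is the second reader of at most $m$ entries, so $2s-j\le mj$ and $j\ge2d$. The first two bounds, applied to runs $2,\dots,2s$, give $O(n^{-s(\rho+\rho')+d-2d})=O(\Gamma_0/n)$. This proves (9).

Next, for sets $X_i$ as in (T4), define matrices $M_i(a,b)=\mu(X_i\cap\{z_F=a,\ z_{F'}=b\})$. Cycles lying inside $X_i$ contribute $\operatorname{tr}\big((M_iM_i^{\top})^s\big)\ge\|M_i\|^{2s}$ to $\Gamma$. Testing $M_i$ on the indicator vectors of the values that occur gives
$$\sum_i\left(\frac{\mu(X_i)}{\sqrt{a_ib_i}}\right)^{2s}\le n^{|T|}\,\frac{\Gamma}{\Gamma_0}.\tag{10}$$

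It remains to show that $\Gamma/\Gamma_0\le1+o(1)$ w.h.p. We use the following consequence of (T2).

**(P)** Partition the values of $z_F$ into sets $A_i$ and those of $z_{F'}$ into sets $A_i'$. Suppose the events $X_i=\{z_F\in A_i,\ z_{F'}\in A_i'\}$ have total measure $1-o(1)$. Then, for any constant $c>0$, all but $o(n^{|T|})$ of the indices with $\mu(X_i)\ge cn^{-|T|}$ satisfy $\mu(X_i)/\sqrt{a_ib_i}\ge1-o(1)$.

Indeed, (T2) gives $\sum_i\big||A_i|n^{-\rho}-\mu(X_i)\big|=o(1)$, and likewise for $A_i'$. Since $a_i\le|A_i|n^{-\rho}$ and $b_i\le|A_i'|n^{-\rho'}$, Markov's inequality gives (P).

Apply (P) to the partitions by the value of $z_T$, which is nearly uniform. By (10), $\Gamma/\Gamma_0\ge1-o(1)$ w.h.p. This ratio is nonnegative and has mean at most $1+o(1)$ by (9). It therefore tends to $1$ in probability, and (10) gives (T4). ∎

#### Proof of Lemma B.3

Put $\alpha=\tfrac12p^q\lambda^{-q}n^{-d-\varepsilon}=n^{-d-O(\varepsilon)}$. We start with two observations.

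**A small set of cells completes most kernels.** Let $R$ contain the popular cells and, independently with probability $p$, each other cell. The sampled cells hold at most $n^{d-6\varepsilon}$ bits in expectation. So $B|R|\le2t$ with probability $1-o(1)$.

For a piece $X$ with kernel $Y$, let $X^R$ be the set of its inputs on which only cells in $Y\cup R$ are read. The ratio $\mu(X^R)/\mu(X)$ has mean at least $p^q$.

The variance of this ratio is at most the probability that two independent inputs from $X$ read a common unpopular cell outside $Y$. By (1), that probability is at most $q/\lambda=o(p^{2q})$. Chebyshev's inequality gives $\mu(X^R)\ge\alpha$ with probability $1-o(1)$.

So for any family of pieces, some $R$ with $B|R|\le2t$ has $\mu(X^R)\ge\alpha$ for all but an $o(1)$ fraction of the family.

**A partial predictor leaves few candidates.** For a partial function $P$ on the inputs and a key $e$ of $L$, define
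$$\Lambda(P,e)=\big\{\tau:\ \mu\big(e_L=e,\ P(x)=\phi_x(\tau)\big)\ge\alpha/2\big\}.$$
For typical tables, these events lie in a set of measure at most $n^{-d+\varepsilon}$, by (T1). Their pairwise intersections have measure at most $n^{-d-1+\varepsilon}$, by (T3).

Put $Q=\lceil4n^{-d+\varepsilon}/\alpha\rceil=n^{O(\varepsilon)}$. A union of $Q$ such events would have measure at least $2n^{-d+\varepsilon}-Q^2n^{-d-1+\varepsilon}>n^{-d+\varepsilon}$, which is impossible. So $|\Lambda(P,e)|<Q$.

A set $U$ of cells, their contents and the dense part define a partial predictor $P$: run the architecture, and abstain if it asks for a cell outside $U$.

**Part (a).** Write $r=r_L$. Suppose the tables are typical and the claim fails. Choose one offending piece for each offending key, and choose $R$ as above. At least $n^{d-2\varepsilon}/2$ of these pieces have $\mu(X^R)\ge\alpha$.

Say that two keys *conflict* if they lead to the same address at some gate of $L$. Each key with a piece has measure at least $n^{-d-\varepsilon}$. Each address has measure at most $n^{-d+\varepsilon}$, by (T1). So each chosen key conflicts with at most $mn^{2\varepsilon}$ others, and we can greedily select $t$ of them without conflicts.

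Let $U$ be the union of $R$ and the $t$ kernels, and let $P$ be the resulting predictor. Pieces contain only correctly answered inputs. Hence $\tau_e\in\Lambda(P,e)$ for every selected key $e$.

We now count the possible descriptions.

- The keys can be chosen in $\binom{n^d}{t}\le n^{O(\varepsilon)t}$ ways.
- The set $U$ has at most $(q+2)t$ elements among at most $n^{d+\varepsilon}$ cells, which gives $n^{O(\varepsilon)t}$ choices.
- The contents of $U$ and the dense part have at most $(r-\gamma)t\log n+3t$ bits.

In total there are at most $n^{(r-\gamma+O(\varepsilon))t}$ descriptions.

Fix one description, and condition on all tables except those of the gates of $L$. The lists $\Lambda(P,e)$ are then fixed. We may assume they have size below $Q$, since otherwise the tables are not typical.

Evaluate $L$ on the $t$ keys in turn. If there are no conflicts, all $rt$ exported values come from unrevealed entries. So the probability that there are no conflicts and every $\tau_e$ lies in its list is at most $(Q/n^r)^t$.

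The union bound over descriptions is $n^{(O(\varepsilon)-\gamma)t}$, with an implied constant independent of $\gamma$. It is $o(1)$ when $\gamma$ is a large enough multiple of $\varepsilon$.

**Part (b).** Suppose the tables are typical and such pairs exist. Choose $R$ so that, for at least half of the pairs, both pieces have $\mu(X^R)\ge\alpha$. Select $2t$ of these pairs uniformly at random.

Each input uses $m$ task entries. So, for a piece of a selected pair, the expected fraction of $X^R$ that uses an entry of another selected pair is $O(n^{-3\varepsilon})$. The inputs using both entries of one pair have measure at most $n^{-d-1+\varepsilon}=o(\alpha)$, by (T1).

By Markov's inequality, we can therefore retain $t$ pairs with the following property. For each of their $2t$ entries, a subset of $X^R$ of measure at least $\alpha/2$ uses no other retained entry.

Let $U$ consist of $R$ and the at most $t$ kernel cells, and let $P$ be the resulting predictor. Counting as before, the retained entries and $P$ have at most $n^{(1+O(\varepsilon))t}$ descriptions.

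Fix one description, and condition on all entries that are not retained. For a retained entry $(v,e)$ and a token $\tau$, evaluate the task with $f_v(e)$ set to $\tau$. Put $\tau$ in the list of $(v,e)$ if, on a set of measure at least $\alpha/2$, this evaluation uses $(v,e)$, uses no other retained entry, and outputs $P(x)$.

These lists are fixed by the conditioning. Each is contained in the corresponding $\Lambda(P,e)$, so for typical tables it has size below $Q$. For the description constructed above, each list contains the true value of its entry.

The $2t$ true values are independent and uniform. They all fall in fixed lists of size below $Q$ with probability at most $(Q/n)^{2t}$. The union bound over descriptions is $n^{(-1+O(\varepsilon))t}=o(1)$. ∎

#### Proof of Lemma B.4

We may assume $F\ne F'$. Put $T=F\cap F'$.

**(a)** Let $n^\eta$, with $\eta=O(\varepsilon)$, bound the list sizes in the hypothesis. Partition $E$ into classes $X_i$ by the value of $(V,z_T)$. Each value of $z_F$ or $z_{F'}$ occurs in at most $n^\eta$ classes. In the notation of (T4), this gives $\sum_i(a_i+b_i)\le2n^\eta$.

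Put $\kappa=2s(\eta+\varepsilon)+2\varepsilon$. Call a class *light* if its measure is below $n^{-|T|-\kappa}$. Suppose that the light classes have total measure above $n^{-\varepsilon}$.

The classes with $a_i+b_i>4n^{\eta+\varepsilon}\mu(X_i)$ have total measure at most $n^{-\varepsilon}/2$. So at least $n^{|T|+\kappa-\varepsilon}/2$ light classes satisfy
$$\frac{\mu(X_i)}{\sqrt{a_ib_i}}\ge\frac12\,n^{-\eta-\varepsilon}.$$
They contribute $\Omega(n^{|T|+\varepsilon})$ to the sum in (T4), a contradiction.

Remove the light classes. By (T1), each value of $z_T$ now occurs with at most $n^{\kappa+\varepsilon}$ values of $V$.

**(b)** Suppose the claim fails. Then, along a subsequence, every function of $z_T$ differs from $g(z_F)$ with probability at least a constant $\delta>0$. For a set of values $\xi$ of $z_T$ of measure at least $\delta/2$, the likeliest value of $g$ given $\xi$ has conditional probability at most $1-\delta/2$.

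For each such $\xi$, split the values of $g$ into two groups, each of conditional probability at least $\delta/4$. If some value has probability at least $\delta/4$, take it alone as one group. Otherwise add values to a group until its probability first reaches $\delta/4$. Put any further values of $g'$ in the second group.

Partition the values of $z_F$ by $\xi$ and, where $\xi$ was split, by the group containing $g(z_F)$. Partition the values of $z_{F'}$ in the same way, using $g'$. Since $g(z_F)=g'(z_{F'})$ with probability $1-o(1)$, these partitions satisfy the hypothesis of (P).

By (T2), at least $(1+\delta/2-o(1))n^{|T|}$ of the resulting classes have measure at least $(\delta/8)n^{-|T|}$. By (P), the sum in (T4) is then at least $(1+\delta/2-o(1))n^{|T|}$, a contradiction. ∎
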